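# Counting Transductive Graph Cuts using Subset Sums of the Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

On a weighted graph with Laplacian $L$, the labelings of large average margin form a set $\mathbb H_x=\{q\in\{-1,1\}^n: q^TLq\le x\}$. Pelckmans, Shawe-Taylor, Suykens and De Moor bounded its size by $(en/N)^N$, where $N$ counts the eigenvalues of $L$ up to $2x$. We show that $|\mathbb H_x|$ is at most the number of sets of eigenvalues, each at most $x$, whose sum is at most $3x/2$. For every spectrum, some graph satisfies the reverse inequality with $x/4$ in place of $3x/2$. This determines the best possible spectral bound up to a constant factor in the threshold. We also prove a determinant inequality whose constant is exact. Finally, the subset sum bound is extended, with a larger constant, to every positive semidefinite quadratic regularizer.

**Keywords:** Graph Cuts, Transductive Inference, Laplacian Spectrum, Cut Counting, Partition Functions

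## 1 Introduction

Counting the small cuts of a graph is a classical problem in combinatorial optimization. For fixed $\alpha$, Karger [11] showed that $O(n^{\lfloor2\alpha\rfloor})$ cuts lie within a factor $\alpha$ of the minimum. Gupta, Harris, Lee and Li [7] obtained bounds relative to the weight $\lambda_k$ of a minimum $k$-cut, and Cong and Xu [2] recently found the optimal exponents for near-minimum $k$-cuts. In transductive learning, such counts become generalization bounds through a union bound, see e.g. [3, 8].

Pelckmans et al. [14] proposed to count cuts using the eigenvalues $0=\sigma_1\le\dots\le\sigma_n$ of the Laplacian. Writing $N(x)=|\{k:\sigma_k\le x\}|$, their main result (Theorem 2 there) reads

$$|\mathbb H_x|\le\sum_{j=0}^{N(2x)}\binom nj. \tag{1}$$

Their argument also works with $N(x)$ in place of $N(2x)$. Later work removes the dependence on $n$. Fewer than $2^{k-2}$ cuts have weight below $\lambda_k/(k-1)$ by [7, Lemma 7], and $2\lambda_k\ge\sigma_1+\dots+\sigma_k$ by [4]. Taking $k=2N(x)$ gives $|\mathbb H_x|\le4^{N(x)}$. Both estimates treat all eigenvalues below the threshold alike, and both are vacuous once $x$ reaches twice the maximum degree.

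We show that the right quantity is the number of *subset sums* of the spectrum,

$$F_\sigma(y)=\big|\{A\subseteq\{1,\dots,n\}:\sigma(A)\le y\}\big|,\qquad \sigma(A)=\sum_{k\in A}\sigma_k .$$

For every Laplacian spectrum $\sigma$ and every $x\ge0$,

$$F_\sigma(x/4)\ \le\ \max_{\text{graphs with spectrum }\sigma}|\mathbb H_x|\ \le\ \min\big\{F_\sigma(3x/2),\ 2^{N(x)}\big\}. \tag{2}$$

For the associated generating functions we find the exact constant:

$$\sum_{q\in\{-1,1\}^n}e^{-\beta q^TLq/2}\ \le\ \det\big(I+e^{-\beta L}\big)\qquad\text{for all }\beta\ge0. \tag{3}$$

The left side is the partition function of a ferromagnetic Ising model. Spectral upper bounds for it were derived in [17] from high temperature expansions, using the non-backtracking operator. Inequality (3) uses only the Laplacian spectrum and holds at every temperature.

The proofs remove one node at a time, as do the cut counting recurrences of [13, 2]. They use the Kron reduction of a network (see [5]) and, for (3), the variational elimination step of Jaakkola and Jordan [10]. The new step is to pay for each elimination with the change it causes in the spectrum.

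Section 2 proves (2) and (3) and states the resulting generalization bound. Section 3 treats general quadratic regularizers. Section 4 compares the bounds on examples.

## 2 Counting Labelings of a Deterministic Graph

### 2.1 The Average Margin Class

Consider a loopless graph on $n$ nodes with symmetric weights $w_{ij}\ge0$, degrees $d_i=\sum_jw_{ij}$ and Laplacian $L=D-W$. For $q\in\{-1,1\}^n$, the energy

$$q^TLq=\sum_{i<j}w_{ij}(q_i-q_j)^2$$

is four times the weight of the cut defined by $q$. The average margin of [14] is $n^{-3/2}q^TWq$. The class of labelings with average margin at least $\bar\rho$ is therefore

$$\mathbb H_x=\mathbb H_x(L)=\{q\in\{-1,1\}^n:q^TLq\le x\},\qquad x=\sum_id_i-n^{3/2}\bar\rho .$$

We write $\sigma_k(X)$ for the $k$th smallest eigenvalue of a symmetric matrix $X$, and $\sigma_k=\sigma_k(L)$. Logarithms are natural. Two standard facts are used throughout [9, Section 4.3]. If $X\preceq Y$, the increments $\sigma_k(Y)-\sigma_k(X)$ are nonnegative and sum to $\operatorname{tr}(Y-X)$. If in addition $Y-X$ has rank one, then $\sigma_k(Y)\le\sigma_{k+1}(X)$.

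### 2.2 Eliminating a Node

Take a node of degree $d>0$ and list it last. Let $w\in\mathbb R_+^{n-1}$ contain its weights to the other nodes, and let $L_0$ be the Laplacian of the graph with this node deleted. Define

$$K=\operatorname{diag}(w)-\frac{ww^T}{d},\qquad \kappa=\operatorname{tr}K\in[0,d],\qquad L_t=L_0+tK\quad(0\le t\le1).$$

The matrix $K$ is the Laplacian with weights $w_iw_j/d$, so each $L_t$ is a Laplacian on $n-1$ nodes. The matrix $L_1$ is the Kron reduction. With $u=(w,-d)/\sqrt d$, we have

$$L=(L_1\oplus0)+uu^T,\qquad \|u\|^2=2d-\kappa. \tag{4}$$

Since $\sigma_{k+1}(L_1\oplus0)=\sigma_k(L_1)$, it follows that

$$\sigma_k(L)\le\sigma_k(L_1)\le\sigma_{k+1}(L),\qquad k<n. \tag{5}$$

Write a labeling as $q=(z,\varepsilon)$, where $\varepsilon$ is the last label, and put $h=w^Tz/d\in[-1,1]$. Then $z^TKz=d(1-h^2)$, and (4) gives

$$q^TLq=z^TL_1z+d(\varepsilon-h)^2=z^TL_0z+2d(1-\varepsilon h). \tag{6}$$

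If the chosen node has maximum degree, Gershgorin's theorem also gives $\sigma_n\le2d$.

**Lemma 1 (Discarding Large Eigenvalues)** *Let $x\ge0$ and $N=N(x)$. There is a Laplacian $L'$ on $N$ nodes such that $|\mathbb H_x(L)|\le|\mathbb H_x(L')|$ and $\sigma_k(L')\ge\sigma_k$ for all $k\le N$.*

**Proof:** Suppose the current Laplacian has $m>N$ nodes and its $k$th eigenvalue is at least $\sigma_k$ for all $k\le m$. A node of maximum degree has $2d\ge\sigma_m>x$. By (6), every labeling $(z,\varepsilon)$ of energy at most $x$ satisfies $\varepsilon h>0$ and $z^TL_1z\le x$. Thus $z$ determines $\varepsilon$, and passing to $L_1$ does not decrease the count. By (5), the eigenvalue condition is preserved. Repeat until $N$ nodes remain. □

### 2.3 A Subset Sum Bound

**Theorem 1 (Cardinality of $\mathbb H_x$)** *For every weighted graph and every $x\ge0$,*

$$|\mathbb H_x|\ \le\ \Big|\Big\{A\subseteq\{1,\dots,N(x)\}:\ \sigma(A)\le\tfrac32x\Big\}\Big|. \tag{7}$$

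**Proof:** We show that $|\mathbb H_x|\le F_\sigma(3x/2)$ for every Laplacian and every real $x$. Applying this to the matrix $L'$ of Lemma 1 gives (7).

We use induction on $n$. If $L=0$, which includes the case $n=1$, both sides are $2^n$ for $x\ge0$ and zero for $x<0$. Otherwise eliminate a node of maximum degree $d$. For each $z$, fix a sign $\varepsilon_z$ with $\varepsilon_zh\le0$. Every labeling is either $(z,-\varepsilon_z)$ or $(z,\varepsilon_z)$, and we count the two types using different graphs.

If $(z,-\varepsilon_z)\in\mathbb H_x$, then $z\in\mathbb H_x(L_1)$ by (6). By induction and (5), the number of such $z$ is at most the number of sets $A\subseteq\{1,\dots,n-1\}$ with $\sigma(A)\le3x/2$.

If $(z,\varepsilon_z)\in\mathbb H_x$, then $z\in\mathbb H_{x-2d}(L_0)$ by (6). By induction, the number of such $z$ is at most the number of sets $A\subseteq\{1,\dots,n-1\}$ with

$$\sum_{k\in A}\sigma_k(L_0)\le\tfrac32x-3d .$$

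The increments $\sigma_k(L_1)-\sigma_k(L_0)$ are nonnegative and sum to $\kappa\le d$. Using (5) and $\sigma_n\le2d$, each of these sets satisfies

$$\sigma(A\cup\{n\})\le\sum_{k\in A}\sigma_k(L_1)+2d\le\sum_{k\in A}\sigma_k(L_0)+3d\le\tfrac32x .$$

Among the sets counted by $F_\sigma(3x/2)$, those omitting $n$ therefore bound the first type, and those containing $n$ bound the second. □

The right side of (7) is at most $2^{N(x)}\le\sum_{j\le N(x)}\binom nj$, so Theorem 1 implies (1). To show that it is essentially the best spectral bound, we use a known construction of matrices with prescribed spectrum, which goes back to Soules [19].

**Theorem 2 (Optimality for Every Spectrum)** *For every list $0=\sigma_1\le\dots\le\sigma_n$, there is a weighted graph with this Laplacian spectrum such that $|\mathbb H_x|\ge F_\sigma(x/4)$ for all $x$.*

**Proof:** For $2\le k\le n$, let $V_k=\{1\}\cup\{k,\dots,n\}$. Let $\Pi_k$ be the Laplacian of the clique on $V_k$ with weights $1/|V_k|$. It is the orthogonal projection onto the vectors that are supported on $V_k$ and sum to zero. These subspaces are nested and have dimensions $n-1,\dots,1$. Hence

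$$L=\sum_{k=2}^n(\sigma_k-\sigma_{k-1})\Pi_k$$

is a Laplacian with spectrum $\sigma$.

A node $k\ge2$ belongs only to $V_2,\dots,V_k$, so its degree is at most $\sigma_k$. For $A\subseteq\{2,\dots,n\}$, the two labelings that separate $A$ from its complement thus have energy at most $4\sigma(A)$. Since $\sigma_1=0$, we can match them with the two sets $A$ and $A\cup\{1\}$. □

Theorems 1 and 2 prove (2). In particular, any valid bound that depends only on the spectrum, evaluated at threshold $6x$, is at least the right side of (7).

### 2.4 A Determinant Bound

**Theorem 3 (Determinant Inequality)** *Inequality (3) holds for every weighted graph. For $\beta>0$, equality holds exactly when no node has two neighbors. On any graph with an edge, (3) fails for small $\beta>0$ if $1/2$ is replaced by a smaller constant. Moreover, for $x\ge0$,*

$$|\mathbb H_x|\ \le\ \inf_{\beta\ge0}\ e^{\beta x/2}\prod_{k=1}^{N(x)}\big(1+e^{-\beta\sigma_k}\big). \tag{8}$$

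**Proof:** Absorb $\beta$ into the weights, and put

$$Z(L)=2^{-n}\sum_qe^{-q^TLq/2},\qquad f(s)=\log\frac2{1+e^{-s}} .$$

We have $f(0)=0$ and $f'(s)=1/(1+e^s)$. So $f$ is increasing and strictly concave, with $f'\le1/2$ on $[0,\infty)$. Inequality (3) says that $Z(L)\le e^{-\operatorname{tr}f(L)}$, which is clear for $L=0$.

Otherwise eliminate any node of degree $d>0$ and choose $t=\tanh d$. By induction on $n$, it suffices to prove

$$Z(L)\le e^{-f(2d)}Z(L_t)\qquad\text{and}\qquad\operatorname{tr}f(L)\le\operatorname{tr}f(L_t)+f(2d). \tag{9}$$

The function $r\mapsto\log\cosh(d\sqrt r)$ is concave, because $\tanh(s)/s$ decreases for $s>0$. Its tangent at $r=1$ gives $\cosh(dh)\le\cosh(d)\,e^{-td(1-h^2)/2}$. By (6),

$$\frac12\sum_{\varepsilon=\pm1}e^{-q^TLq/2}=e^{-z^TL_0z/2}\,e^{-d}\cosh(dh)\le\frac{1+e^{-2d}}2\,e^{-z^TL_tz/2}.$$

Averaging over $z$ proves the first inequality in (9).

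For the second, we pass from $L_t$ to $L_1$ and then to $L$. The first passage raises the eigenvalues by a total of $(1-t)\kappa$. Since $(1-t)/2=1/(1+e^{2d})=f'(2d)$,

$$\operatorname{tr}f(L_1)-\operatorname{tr}f(L_t)\le\tfrac12(1-t)\kappa=\kappa f'(2d).$$

The second passage is the rank one case of Rotfel'd's trace inequality [15], which we verify directly. By (4), the intervals $[\sigma_k(L_1\oplus0),\sigma_k(L)]$ lie in $[0,\infty)$, have disjoint interiors, and have total length $2d-\kappa$. Integrating the decreasing function $f'$ over them gives

$$\operatorname{tr}f(L)-\operatorname{tr}f(L_1)\le\int_0^{2d-\kappa}f'(s)\,ds=f(2d-\kappa)\le f(2d)-\kappa f'(2d). \tag{10}$$

Adding the last two displays proves (9), and hence (3).

If some node has two neighbors, eliminate it first. Then $\kappa>0$, and the last inequality in (10) is strict. If no node has two neighbors, both sides of (3) factor over the components. An isolated node contributes $2$ to each side, and an edge of weight $w_{ij}$ contributes $2(1+e^{-2\beta w_{ij}})$.

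Suppose $1/2$ is replaced by $\theta$. The logarithms of the two sides agree at $\beta=0$, where their derivatives are $-\theta\operatorname{tr}L$ and $-\frac12\operatorname{tr}L$. So $\theta\ge1/2$ is necessary when $L\ne0$.

Finally, take $L'$ from Lemma 1. Then $|\mathbb H_x|\le e^{\beta x/2}\sum_ze^{-\beta z^TL'z/2}$, and (3) for $L'$ gives (8). □

The following standard tilting argument converts such products back into counts.

**Lemma 2 (Tilting)** *Let $s_1,\dots,s_N\in[0,y]$ and $\beta\ge0$. Put $\mu=\mu(\beta)=\sum_ks_k/(1+e^{\beta s_k})$ and $\Delta=\sqrt{2y\mu}$. Then*

$$F_s(\mu+\Delta)\ge\tfrac12\,e^{\beta(\mu-\Delta)}\prod_k\big(1+e^{-\beta s_k}\big).$$

**Proof:** Draw a set $A$ with probability $e^{-\beta s(A)}/\prod_k(1+e^{-\beta s_k})$. Its elements are included independently, so $s(A)$ has mean $\mu$ and variance at most $y\mu$. By Chebyshev's inequality, $|s(A)-\mu|\le\Delta$ with probability at least $1/2$. Each set in this event has probability at most $e^{-\beta(\mu-\Delta)}/\prod_k(1+e^{-\beta s_k})$. □

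As $\beta$ runs from $0$ to $\infty$, the mean $\mu(\beta)$ decreases continuously from $\frac12\sum_ks_k$ to $0$.

**Corollary 1 (Exact Leading Constant)** *Let $x\ge0$ and $y=\sigma_{N(x)}$. Then*

$$|\mathbb H_x|\le2F_\sigma\big(x/2+2\sqrt{xy}+4y\big).$$

**Proof:** Write $N=N(x)$. If $y=0$, then $|\mathbb H_x|\le2^N=F_\sigma(0)$. Otherwise put $\Delta=y+\sqrt{y^2+xy}$ and $\mu=x/2+\Delta$. Then $\Delta^2=2y\mu$ and $\mu+\Delta\le x/2+2\sqrt{xy}+4y$.

If $\mu\le\frac12\sum_{k\le N}\sigma_k$, apply Lemma 2 to $\sigma_1,\dots,\sigma_N$ with the $\beta$ for which $\mu(\beta)=\mu$, and use (8). If not, pairing the subsets of $\{1,\dots,N\}$ with their complements gives $F_\sigma(\mu)\ge2^{N-1}\ge|\mathbb H_x|/2$. □

When $x$ is large compared with the maximum degree, the argument of $F_\sigma$ is $(1/2+o(1))x$. This constant is exact, since every weighted matching has $|\mathbb H_x|=F_\sigma(x/2)$.

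### 2.5 Generalization

Fix the true labels, and observe them on a uniform sample $\mathcal S$ of $m$ nodes drawn without replacement. Let $\mathcal R(q)$ and $\mathcal R_{\mathcal S}(q)$ be the fractions of errors of $q$ on all nodes and on $\mathcal S$. Let $b(x)$ be the smaller of the bounds (7) and (8). A weighted union bound, as in [3], allows the margin to be chosen after seeing the labels.

**Corollary 2 (Generalization Bound)** *With probability at least $1-\delta$, every $q\in\{-1,1\}^n$ satisfies*

$$\mathcal R(q)\le\mathcal R_{\mathcal S}(q)+\sqrt{\frac{n-m+1}{2mn}\Big(2\log b(q^TLq)+\log\frac2\delta\Big)} .$$

**Proof:** For fixed $q$, Serfling's inequality [18] bounds the probability of $\mathcal R(q)-\mathcal R_{\mathcal S}(q)>\eta$ by $\exp(-2mn\eta^2/(n-m+1))$. Order the labelings by increasing energy, and allow the $j$th a failure probability $\delta/(2j^2)$. These probabilities sum to less than $\delta$, and the $j$th labeling has $j\le|\mathbb H_{q^TLq}|\le b(q^TLq)$. □

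## 3 General Quadratic Regularizers

The argument behind (1) applies to any positive semidefinite matrix, such as a normalized Laplacian, a power of $L$, or an inverse kernel matrix. We now prove a subset sum bound in this generality. For $M\succeq0$ and a center $a\in\mathbb R^n$, put

$$Q(q)=(q-a)^TM(q-a),\qquad\mathbb H_x(M,a)=\{q\in\{-1,1\}^n:Q(q)\le x\}.$$

In this section, $\sigma$ and $N(\cdot)$ refer to the spectrum of $M$, and $c=10^4$.

The difficulty is that all diagonal entries of $M$ may be far smaller than $\sigma_n$. We treat spread out matrices by Fourier analysis, and the others by eliminating a coordinate.

### 3.1 Spread Out Matrices

We use the Gaussian form of the Brascamp–Lieb inequality [1, Theorem 1(i)]. If a centered Gaussian vector $g$ has covariance $B\preceq\operatorname{diag}(p_jB_{jj})$, then for nonnegative measurable $f_j$,

$$\mathbb E\prod_jf_j(g_j)\le\prod_j\big(\mathbb Ef_j(g_j)^{p_j}\big)^{1/p_j}. \tag{11}$$

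Combining this inequality with characteristic functions is a known route to small ball estimates [16]. Related estimates in terms of the stable rank appear in [12].

**Lemma 3 (Small Diagonal)** *If $0\preceq B\preceq I$ and $B_{jj}\le1/60$ for all $j$, then for every $a$,*

$$\sum_qe^{-12(q-a)^TB(q-a)}\le2^n4^{-\operatorname{tr}B}.$$

**Proof:** Let $g$ be centered Gaussian with covariance $B$. Since $e^{-12v^TBv}=\mathbb Ee^{i\sqrt{24}\,g^Tv}$, the sum is at most $2^n\,\mathbb E\prod_j|\cos(\sqrt{24}\,g_j)|$. Discard the coordinates with $B_{jj}=0$, and apply (11) with $p_j=1/B_{jj}$.

It remains to bound each expectation on the right of (11) by $1/4$. Let $\xi$ be standard normal and $0<s\le1/60$. We have $|\cos\theta|\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$, and $\Pr(|\xi|>r)\le e^{-r^2/2}$ for $r\ge0$. Therefore

$$\mathbb E\big|\cos(\sqrt{24s}\,\xi)\big|^{1/s}\le\mathbb Ee^{-12\xi^2}+e^{-\pi^2/(192s)}\le\tfrac15+e^{-5\pi^2/16}<\tfrac14 .\qquad\square$$

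### 3.2 Eliminating a Coordinate

Let $M$ be positive definite and $p=M_{nn}$. Let $M'$ be the Schur complement of this entry, with eigenvalues $\sigma'_k$, and let $a'$ consist of the first $n-1$ entries of $a$. Completing the square, as in lattice point enumeration [6], gives

$$Q(z,\varepsilon)=(z-a')^TM'(z-a')+p(\varepsilon-h)^2 \tag{12}$$

for a real number $h=h(z)$. As in (4) and (5), $M-(M'\oplus0)$ is positive semidefinite of rank one, so $\sigma_k\le\sigma'_k\le\sigma_{k+1}$. The movement of the spectrum is recorded by the disjoint union

$$J=[\sigma_1,\sigma_1')\cup\dots\cup[\sigma_{n-1},\sigma_{n-1}')\cup[\sigma_n,\infty).$$

We allow dimension zero, where there is one labeling, its energy is zero, and determinants equal one.

**Lemma 4 (Movement of the Spectrum)** *If $\ell=\big(M(I+M)^{-1}\big)_{nn}>1/60$, then $cp>1$ and $\int_{J\cap[1,cp]}ds/s\ge1$.*

**Proof:** The first claim follows from $p\ge\ell$. The leading block of $M^{-1}$ is $(M')^{-1}$, so Cramer's rule for $(I+M^{-1})^{-1}$ gives

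$$\log\frac1\ell=\log\frac{\det(I+M^{-1})}{\det(I+(M')^{-1})}=\int_J\frac{ds}{s(1+s)} .$$

Hence $\int_{J\cap(0,1]}ds/s\le2\log60$.

Next take $T\ge\max\{\sigma_n,cp\}$. Since $p=\det M/\det M'$, we have $\int_{J\cap(0,T]}ds/s=\log(T/p)$. The part above $cp$ contributes at most $\log(T/(cp))$, so $\int_{J\cap(0,cp]}ds/s\ge\log c$. The claim follows because $\log(c/3600)>1$. □

### 3.3 The General Bound

**Theorem 4 (Arbitrary Quadratic Regularizers)** *For every $M\succeq0$, every $a\in\mathbb R^n$ and every $x\ge0$,*

$$|\mathbb H_x(M,a)|\le F_\sigma(2\cdot10^5\,x).$$

*For every spectrum, the choice $M=\operatorname{diag}(\sigma)$ and $a=(1,\dots,1)$ gives $|\mathbb H_x(M,a)|=F_\sigma(x/4)$.*

**Proof:** In the diagonal case, $Q(q)=4\sigma(\{k:q_k=-1\})$, which proves the last statement.

For the upper bound we may assume $x>0$ and $M\succ0$. Indeed, for $x'>x$ and small $\eta>0$ we have $\mathbb H_x(M,a)\subseteq\mathbb H_{x'}(M+\eta I,a)$. Raising eigenvalues does not increase $F_\sigma$, and $F_\sigma$ is right-continuous. Put $y=cx$ and $\mathbb H=\mathbb H_x(M,a)$.

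By (12), if $(z,\varepsilon)\in\mathbb H$ then $z\in\mathbb H_x(M',a')$. If $p>x$, each $z$ has at most one extension in $\mathbb H$, because one of the two signs has $|\varepsilon-h|\ge1$.

*Step 1: $|\mathbb H|\le2^{N(y)}$.* We use induction on $n$. If some diagonal entry exceeds $x$, eliminate its coordinate. Extensions are unique, and the number of eigenvalues at most $y$ does not increase, so the induction applies.

Otherwise let $P$ project onto the eigenvectors with eigenvalues above $y$, and let $r=n-N(y)$ be its rank. The case $r=0$ is trivial, so assume $r\ge1$. Since $P\preceq M/y$, all $P_{jj}$ are at most $1/c$, and $(q-a)^TP(q-a)\le1/c$ on $\mathbb H$. Lemma 3 gives $|\mathbb H|\le e^{12/c}2^n4^{-r}\le2^{n-r}$.

*Step 2: if $y\ge1$, then*

$$\sum_{q\in\mathbb H}e^{-cQ(q)}\le\prod_{\sigma_k\le y}\big(1+e^{-\sigma_k}\big). \tag{13}$$

Define $\psi(s)=\log(1+e^{-s})$ for $s\le y$ and $\psi(s)=0$ for $s>y$. This function is nonnegative and nonincreasing, and the right side of (13) is $e^{\operatorname{tr}\psi(M)}$. We again use induction on $n$. Put $B=M(I+M)^{-1}$, so that $B\preceq I$ and $B\preceq M$.

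Suppose all $B_{jj}\le1/60$. By Lemma 3, the left side of (13) is at most

$$\prod_k\Big(2\cdot4^{-\sigma_k/(1+\sigma_k)}\Big).$$

A factor with $\sigma_k\ge1$ is at most one. A factor with $\sigma_k<1\le y$ is at most $2\cdot2^{-\sigma_k}\le2e^{-\sigma_k/2}\le1+e^{-\sigma_k}$. This proves (13) in this case.

Otherwise reorder the coordinates so that $B_{nn}>1/60$, and eliminate the last one. If $p>x$, extensions are unique and $\operatorname{tr}\psi(M')\le\operatorname{tr}\psi(M)$, so the induction applies.

If $p\le x$, put $Y=cp$, which lies in $(1,y]$. The inequality $e^{-s}+e^{-s'}\le1+e^{-s-s'}$ for $s,s'\ge0$ gives

$$\sum_{\varepsilon=\pm1}e^{-Y(\varepsilon-h)^2}\le1+e^{-2Y}.$$

By (12) and induction, the left side of (13) is thus at most $(1+e^{-2Y})e^{\operatorname{tr}\psi(M')}$. On $[1,Y]$ we have $s/(1+e^s)\ge e^{-Y}/2$. Lemma 4 therefore yields

$$\operatorname{tr}\psi(M)-\operatorname{tr}\psi(M')\ge\int_{J\cap[1,Y]}\frac{ds}{1+e^s}\ge\frac{e^{-Y}}2\ge e^{-2Y}\ge\log\big(1+e^{-2Y}\big).$$

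This completes the proof of (13).

*Step 3: from the product to the count.* For any $\beta\ge1/y$, Step 2 applies to $\beta M$ with threshold $\beta x$, and gives

$$|\mathbb H|\le e^{\beta y}\prod_{\sigma_k\le y}\big(1+e^{-\beta\sigma_k}\big). \tag{14}$$

If the eigenvalues at most $y$ have sum at most $20y$, Step 1 gives $|\mathbb H|\le2^{N(y)}\le F_\sigma(20y)$.

Otherwise apply Lemma 2 to these eigenvalues. Since $\mu(1/y)\ge20y/(1+e)>5y$, some $\beta>1/y$ has $\mu(\beta)=5y$. Then $\Delta=\sqrt{10}\,y$ and $\mu+\Delta<20y$. Lemma 2 and (14) give

$$F_\sigma(20y)\ge\tfrac12\,e^{(4-\sqrt{10})\beta y}\,|\mathbb H|\ge|\mathbb H|,$$

because $4-\sqrt{10}>\log2$. As $20y=2\cdot10^5x$, the theorem follows. □

Geometrically, an ellipsoid contains no more vertices of the cube than a fixed dilate of a congruent ellipsoid that is axis-parallel and centered at a vertex. We have not optimized the constant.

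## 4 Examples

*Clustered graphs.* Suppose $\sigma_{r+1}\ge\gamma>0$, as for $r$ well connected clusters joined in any way. For $0<x\le2\gamma n$, choose $e^{-\beta\gamma}=x/(2\gamma n)$ in (8). This gives

$$|\mathbb H_x|\le2^r\Big(\frac{2e\gamma n}{x}\Big)^{x/(2\gamma)} .$$

If $r=o(n)$ and $\gamma$ is comparable to the maximum degree $d$, the bound is $e^{o(n)}$ for all $x=o(nd)$. In contrast, (1) equals $2^n$ as soon as $x\ge d$.

*A graded spectrum.* Let $\sigma_k=k-1$, and let $x$ be an integer with $1\le x<n/2$. Since $\sum_{j\ge1}\log(1+e^{-\beta j})\le\pi^2/(12\beta)$, optimizing (8) gives the last row of the table.

| Method | Upper bound on the cardinality |
|---|---|
| Inequality (1), from [14] | $\sum_{j\le2x+1}\binom nj$ |
| [7, Lemma 7] combined with [4] | $4^{x+1}$ |
| Theorem 3 | $2\exp\big(\pi\sqrt{x/6}\big)$ |

The order $\sqrt x$ in the exponent is attained. By Theorem 2, some graph with this spectrum has $|\mathbb H_x|\ge2^{j+1}$ whenever $j(j+1)\le x/2$.

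*Complete graphs.* With unit weights and $x=n^2$, every labeling belongs to $\mathbb H_x$, while the eigenvalues sum to $n(n-1)$. So the constant $3/2$ in Theorem 1 cannot be replaced by any constant below $1$.

## 5 Conclusions

For every spectrum and every margin, the largest possible size of the average margin class is a count of subset sums of the eigenvalues, up to a factor $6$ in the threshold. The corresponding inequality for partition functions holds with the exact constant $1/2$, and the subset sum description extends to all positive semidefinite regularizers.

The optimality proved here is among bounds that depend only on the spectrum. On an individual graph, such as a long cycle, connectivity bounds [11, 2] can be smaller. The best constant in Theorem 1 lies between $1$ and $3/2$, and we leave its value open.
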